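# Fully Smoothed ℓ₁-TV Models on Random Digital Images: Limit Histograms and Strict Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimizer $\hat u$ of a fully smoothed ℓ₁-TV functional turns a digital image $f$ into a real-valued image whose pixels can be sorted. We ask whether the values of $\hat u$ are spread continuously, or whether the discreteness of $f$ survives at small scales. We assume that both potentials have positive, locally Lipschitz second derivatives. No parameter value is excluded.

For square images with independent, identically distributed (iid), nonconstant gray values, we prove that the histogram of $\hat u-f$ converges to a Hölder continuous density as the image grows and the bins shrink slowly enough. The underlying probability estimate also covers nondegenerate Markov random fields. In contrast, for a fixed number of rows and weak regularization, all values lie in one Lebesgue null set. For iid images and the four-point neighborhood, we show that the values on the infinite lattice are almost surely pairwise distinct. In that case $1/n$ is the threshold precision for ordering all but a vanishing fraction of the $n$ pixels of a square image.

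**Keywords** Smoothed ℓ₁-TV model · Histogram specification · Strict ordering · Absolute continuity · Random fields

## 1 Introduction

Nikolova, Wen and Chan [11] proposed to order the pixels of a digital image $f$ by the values of the minimizer $\hat u$ of a smoothed ℓ₁-TV functional; a fast algorithm followed in [10]. They proved that, for generic real-valued data, these values differ from each other and from the data. Digital images form a finite set, so this theorem does not apply to them directly. Baus, Nikolova and Steidl [2] determined the range of the residual $\hat u-f$ and examined the sharpness of their bound in a model with iid gray values. Their Fig. 8 shows histograms of the residual and reports that $\mu:=\min_i|\hat u[i]-f[i]|$ is positive.

What do such histograms converge to? The input has finitely many gray values, and the influence of a pixel decays exponentially with distance. Hence $\hat u[i]$ is a nonlinear relative of the random series $\sum_k\pm\lambda^k$. The law of that series is singular for $\lambda<1/2$. For $\lambda\in(1/2,1)$ it typically has a density [12, 13], but there are exceptions [6]. One might therefore expect fractal histograms for weak regularization, and exceptional parameters otherwise.

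In this paper we show that neither occurs in two dimensions. For potentials with positive, locally Lipschitz second derivatives and any fixed parameters, we obtain the following.

- For nondegenerate Markov random fields, the probability that $\hat u[i]$ lies in an interval is at most a constant times its length, down to lengths exponentially small in the shorter side of the image (Theorem 1).
- For iid square images, the limit histogram is a Hölder continuous density (Theorem 2). This fails for a fixed number of rows and weak regularization (Theorem 3).
- For iid square images with $n$ pixels and the four-point neighborhood, any precision $o(1/n)$ separates all but a vanishing fraction of the pixels (Theorem 4).

The closest earlier results concern linear sums. Jessen and Wintner [8] observed that $\sum_{k,l\ge1}\pm2^{-k-l}$ has a smooth density. Chulaevsky [4] studied lattice sums with prescribed kernels and the associated densities of states, and stressed the special role of dimension one. The starting point there is that the characteristic function of the sum is a product. In our model the weight of each pixel depends on all other pixels, so there is no such product. Concentration bounds for monotone nonlinear functions were given in [1]; they do not yield densities.

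Our proofs use several known ideas. Keeping selected sites free while fixing the others goes back to [3]. Densities were obtained scale by scale in [5, 9]. The treatment of ties adapts a planarity argument of Tutte [14] and an averaging argument of Hoffman [7].

The paper is organized as follows. Section 2 introduces the model. In Sect. 3 we bound the influence of one pixel on another, and in Sect. 4 we derive the probability estimates. Limit histograms are treated in Sect. 5 and strict ordering in Sect. 6. Section 7 lists open questions.

## 2 The Model and the Random Images

Let $\mathbb I\subset\mathbb Z^2$ be an $M\times N$ rectangle and $n:=MN$. We write $|x|$ for the maximum norm on $\mathbb Z^2$ and $B_r(x):=\{y:|y-x|\le r\}$. *Digital images* take values in $\{0,\dots,L-1\}$, where $L\ge2$. *Real images* take values in $[0,L-1]$.

We write $x\sim y$ if $x,y\in\mathbb I$ are neighbors. For $\mathcal N4$ these are the horizontal and vertical neighbors, with weight $\gamma_{xy}=1$. For $\mathcal N8$ we add the diagonal neighbors, with weight $1/\sqrt2$. The weights at an inner pixel sum to $\eta=4$ and $\eta=4+2\sqrt2$, respectively. As in [2], $\hat u$ minimizes

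$$J(u,f):=\sum_x\psi(u[x]-f[x])+\beta\sum_{\{x,y\}:\,x\sim y}\varphi\big(\gamma_{xy}(u[x]-u[y])\big),\qquad\beta>0.\tag{1}$$

The following is assumed throughout.

**H1** The functions $\psi,\varphi$ are even and $\mathcal C^2$, and $\psi'',\varphi''$ are positive and locally Lipschitz.

This covers quadratic functions and the three smoothed absolute values of [2], for every $\alpha>0$.

**Table 1** Functions satisfying H1

| | function | second derivative |
|---|---|---|
| Θ1 | $\sqrt{t^2+\alpha}$ | $\alpha(t^2+\alpha)^{-3/2}$ |
| Θ2 | $\lvert t\rvert-\alpha\log(1+\lvert t\rvert/\alpha)$ | $\alpha(\alpha+\lvert t\rvert)^{-2}$ |
| Θ3 | $\alpha\log\cosh(t/\alpha)$ | $\alpha^{-1}\cosh^{-2}(t/\alpha)$ |

For a random digital image we use the following condition.

**H2** There are $q>0$ and $r_0\ge0$ with two properties. Given all other pixels, no gray value of a pixel has conditional probability above $1-q$. Pixels at mutual distances greater than $r_0$ are conditionally independent given the remaining pixels.

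H2 holds for Gibbs fields with bounded interactions of finite range. It also holds for any fixed scene quantized after adding independent noise, provided the noise leaves every gray value uniformly uncertain. By an *iid image* we always mean one whose gray values are not almost surely constant, so that H2 holds.

Constants $C,C_0,C_1,\dots$ may depend on $\psi,\varphi,\beta,L,q,r_0$ and the neighborhood, but not on the image size. The value of $C$ may change from line to line.

By H1 the minimizer is unique and is characterized by

$$\psi'(\hat u[x]-f[x])+\beta\sum_{y\sim x}\gamma_{xy}\varphi'\big(\gamma_{xy}(\hat u[x]-\hat u[y])\big)=0,\qquad x\in\mathbb I.\tag{2}$$

Evaluating (2) at a maximum and a minimum of $\hat u$ shows that $\hat u$ is a real image. Hence $\|\hat u-f\|_\infty\le b$ with $b=L-1$. If $|\varphi'|\le1$ and $\beta\eta<\sup\psi'$, we may instead take the bound $b=(\psi')^{-1}(\beta\eta)$ of [2, Theorem 1], which follows from (2). Set

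$$d_*:=\min_{|t|\le b}\psi''(t),\qquad c^*:=\beta\eta\max_{|t|\le L-1}\varphi''(t),\qquad\theta:=\frac{c^*}{d_*+c^*}\in(0,1).\tag{3}$$

Linearizing (2), or subtracting two instances of it, produces operators

$$(Hg)(x)=d_xg(x)+\sum_{y\sim x}c_{xy}\big(g(x)-g(y)\big).\tag{4}$$

Here $d_x\ge d_*$, $c_{xy}=c_{yx}$ and $\sum_yc_{xy}\le c^*$. All coefficients lie in a fixed compact subset of $(0,\infty)$. We put $c_{xy}:=0$ for non-neighbors.

**Remark 1** The matrix $\Pi(x,y):=c_{xy}/H_{xx}$ has row sums at most $\theta$. This gives three standard facts.

(i) If $Hg(x)=0$, then $|g(x)|\le\theta\max_{y\sim x}|g(y)|$.

(ii) If $g$ is bounded, $Hg\ge0$ on a set $S$, and $g\ge0$ at the neighbors of $S$ outside $S$, then $g\ge0$ on $S$.

(iii) If $Hg(x)\ge0$ and $g\ge0$ at $x$ and its neighbors, then $g(y)\le Cg(x)$ for $y\sim x$.

**Lemma 1** *Let $f,f'$ be real images on $\mathbb I,\mathbb I'$, with minimizers $\hat u,\hat u'$. Suppose that $x\in\mathbb I\cap B_r(x)=\mathbb I'\cap B_r(x)$ and that $f=f'$ on this set. Then $|\hat u[x]-\hat u'[x]|\le L\theta^r$.*

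*Proof* Subtracting the equations (2) gives $H(\hat u-\hat u')(y)=0$ for $|y-x|<r$, with $H$ of the form (4). Apply Remark 1(i) $r$ times. □

For an image on $\mathbb Z^2$, the minimizers on growing squares therefore converge. The limit, again denoted by $\hat u$, is the unique real image solving (2). From now on we allow $\mathbb I=\mathbb Z^2$; Lemma 1 remains valid.

## 3 Bounds for the Influence of a Pixel

Let $H$ be the operator (4) with

$$d_x=\psi''(\hat u[x]-f[x]),\qquad c_{xy}=\beta\gamma_{xy}^2\varphi''\big(\gamma_{xy}(\hat u[x]-\hat u[y])\big).$$

Its inverse $G(x,k)=\sum_{m\ge0}\Pi^m(x,k)/H_{kk}$ is symmetric and has positive entries. By the implicit function theorem,

$$K(x,k):=\frac{\partial\hat u[x]}{\partial f[k]}=G(x,k)\,d_k .$$

The rows of $K$ sum to one, since $H\mathbf 1=d$. Thus $f\mapsto\hat u$ is nonexpansive in $\ell_\infty$. This property passes to $\mathbb Z^2$, where the implicit function theorem in $\ell_\infty$ then gives the same derivative.

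We fix a pixel $i$ and call $I_k=I_k(f):=K(i,k)$ the *influence* of $k$.

**Lemma 2** *There is $C_0\ge2$ such that the following hold for all real images.*

(a) $K(x,k)\le\theta^{|x-k|}$ *and* $K(x,x)\ge1/C_0$.

(b) *Moving either argument of $K$ by distance one changes $K$ by at most a factor $C_0$.*

(c) $K(x,y)K(y,k)\le K(x,k)$.

(d) *Along a segment of real images with velocity $\dot f$, each $I_k$ is Lipschitz, and almost everywhere*

$$|\dot I_k|\le C_0\sum_l|\dot f[l]|\,\min\Big\{I_k,\ \sqrt{I_kI_l}\;\theta^{|k-l|/4}\Big\}.\tag{5}$$

*Proof* The function $K(\cdot,k)$ takes values in $[0,1]$ and solves $Hg=0$ off $k$. Remark 1(i) and $G(x,x)\ge1/H_{xx}$ give (a). Remark 1(iii) and the symmetry of $G$ give (b).

The function $g=G(\cdot,k)-G(\cdot,y)G(y,k)/G(y,y)$ vanishes at $y$ and satisfies $Hg\ge0$ elsewhere. It is therefore nonnegative. This yields $K(x,y)K(y,k)\le K(y,y)K(x,k)$, and (c) follows.

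For (d), put $\omega_y:=\sum_lK(y,l)|\dot f[l]|$. The velocity of $\hat u[y]$ is at most $\omega_y$ in absolute value. By (a) and (b), $|\dot f[y]|\le C\omega_y$ and $\omega_{y'}\le C\omega_y$ for $y'\sim y$. By H1 the coefficients of $H$ are Lipschitz along the segment, with

$$|\dot d_y|+|\dot c_{yy'}|\le C\omega_y.\tag{6}$$

From $\dot G=-G\dot HG$ and (b) we obtain

$$|\dot I_k|\le C\sum_l|\dot f[l]|\sum_yK(i,y)K(y,k)K(y,l).$$

The contribution $G(i,k)\dot d_k$ is absorbed in the term $y=k$. By (a) and (c), the inner summand is bounded both by $I_k\theta^{|y-l|}$ and by $I_l\theta^{|y-k|}$. The first bound sums to at most $CI_k$. The geometric mean of the two is at most $\sqrt{I_kI_l}\,\theta^{|k-l|/4}\theta^{|y-k|/4}$, which is also summable in $y$. □

The next lemma says that the most influential pixel of a set keeps its influence, up to a constant factor, when the whole set is changed arbitrarily.

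**Lemma 3** *There is $C_1\ge C_0$ with the following property. Let the real images $f,f'$ agree outside $F\subset\mathbb I$, and let $k$ maximize $I_l(f)$ over $l\in F$. Then*

$$\max_{l\in F}I_l(f')\le C_1I_k(f)\qquad\text{and}\qquad I_k(f')\ge I_k(f)/C_1 .$$

*Proof* Along the segment from $f$ to $f'$, (5) gives $|\dot I_l|\le C\max_FI$ for all $l\in F$. Gronwall's inequality proves the first assertion.

For the second, we pass from $f$ to $f'$ along two segments. First change only the pixels at distance greater than $r$ from $k$. By (5) and the first assertion,

$$|\dot I_k|\le CI_k(f)\sum_{|x|>r}\theta^{|x|/4}\le I_k(f)/2$$

for a sufficiently large constant $r$. Then change the remaining pixels. Now (5) gives $|\dot I_k|\le C_0L(2r+1)^2I_k$, so $I_k$ loses at most another constant factor. □

A *cell with free set $F$* is the set of all digital images having prescribed values outside $F$. Its *hull* is the set of all real images having these values.

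**Lemma 4** *Let $0<\varepsilon<1/C_0$. Every cell with free set $F_0\not\ni i$ can be partitioned into finitely many cells with the following properties. The free set $F\subset F_0$ of each has finite complement in $F_0$, and for all $f,f'$ in its hull,*

$$I_l(f)\le\varepsilon\qquad\text{for }l\in F,\tag{7}$$

$$\varepsilon/C_1^2<I_k(f)\le C_1^2I_k(f')\qquad\text{for }k\in(F_0\setminus F)\cup\{i\}.\tag{8}$$

*Moreover, $F\cap B_{r(\varepsilon)}(i)=\emptyset$, where $r(\varepsilon)$ is the largest integer $r$ with $C_0^{-1-r}>\varepsilon$.*

*Proof* We reveal pixels one at a time, starting from $F=F_0$. At each step, evaluate the influences at the image whose unrevealed pixels are set to zero. If $\max_FI>\varepsilon/C_1$, reveal the first maximizer in a fixed enumeration and remove it from $F$. Otherwise, or if $F$ is empty, stop.

By Lemma 2(a), only a fixed finite set of pixels can be revealed. Each decision depends only on values already known, so the outcomes form a partition into cells.

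Lemma 3 at the final step gives (7). The same lemma at the step where $k$ was revealed gives (8). For $k=i$, (8) follows from $1/C_0\le I_i\le1$. The last assertion follows from (7) and $I_l\ge C_0^{-1-|l-i|}$. □

## 4 Probability Estimates for Pixel Values

By Lemma 4, the free pixels adjacent to revealed ones have influence of order $\varepsilon$ throughout the cell. In two dimensions their number is at least of order $\log(1/\varepsilon)$. We will use them to smooth the law of $\hat u[i]$ at scale $\varepsilon$.

Their effects are not additive. The following transfer operator estimate replaces the product formula for characteristic functions. We write $\operatorname{osc}_ag$ for the largest change of $g$ caused by changing its $a$th argument.

**Lemma 5** *For $\kappa,q\in(0,1)$ there is $\delta\in(0,1/4]$ with the following property. Let $X_1,\dots,X_m$ be independent gray values, none taking any value with probability above $1-q$. Let $g_a$ be a real function of $X_1,\dots,X_a$. Assume that every change of $X_a$ changes $g_a$ by an amount with absolute value in $[\kappa,1]$, and that $\operatorname{osc}_{a'}g_a\le\delta2^{a'-a-1}$ for $a'<a$. Then*

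$$\big|E\,e^{\mathrm i(g_1+\dots+g_m)}\big|\le(1-\delta)^m .$$

*Proof* Let $E_a$ denote averaging over $X_a$. Two independent copies of $X_a$ differ with probability at least $q$. Hence

$$|E_ae^{\mathrm ig_a}|^2\le1-q(1-\cos\kappa)\le(1-2\delta)^2$$

for a suitable $\delta$. Put $\lambda:=1-\delta$, $h_m:=1$ and $h_{a-1}:=E_a[e^{\mathrm ig_a}h_a]$. We show by downward induction that

$$\|h_a\|_\infty\le\lambda^{m-a},\qquad\operatorname{osc}_{a'}h_a\le\delta2^{a'-a}\lambda^{m-a}\quad(1\le a'\le a).$$

This is clear for $a=m$. If it holds for $a$, then

$$\|h_{a-1}\|_\infty\le(1-2\delta)\|h_a\|_\infty+\operatorname{osc}_ah_a\le\lambda^{m-a+1}.$$

For $a'<a$, using $\lambda\ge3/4$,

$$\operatorname{osc}_{a'}h_{a-1}\le\operatorname{osc}_{a'}h_a+\|h_a\|_\infty\operatorname{osc}_{a'}g_a\le\tfrac32\delta2^{a'-a}\lambda^{m-a}\le\delta2^{a'-a+1}\lambda^{m-a+1}.$$

The bound for $h_0$ is the assertion. □

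Let $W\subset\mathbb I$ be a square of $R\times R$ pixels containing $i$. Let $\nu$ be the conditional law of $\hat u[i]$ given $f[i]$ and all pixels outside $W$.

Fix a real, even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_T(t):=T\chi(Tt)$ and $p_T:=\chi_T*\nu$. The Fejér kernel $\Phi_T$ with spectrum $[-T,T]$ is a probability density, is at least $T/C$ on $[-1/T,1/T]$, and satisfies $\Phi_T*\nu=\Phi_T*p_T$. Consequently,

$$\nu(\Delta)\le C\|p_T\|_\infty\big(|\Delta|+1/T\big)\qquad\text{for every interval }\Delta.\tag{9}$$

Call $T\in\{C_0,2C_0,4C_0,\dots\}$ *admissible* if $\varepsilon:=1/(4LT)$ satisfies $\varepsilon\ge C_1^2\theta^{R'}$, where $R':=\lfloor R/2\rfloor$.

**Lemma 6** *Assume* H1 *and* H2. *There is a constant $\sigma\in(0,1)$ such that, for all admissible $T$,*

$$\|p_T\|_\infty\le C,\qquad\|p_{2T}-p_T\|_\infty\le CT^{-\sigma}.$$

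*Proof* *Step 1: choice of the free pixels.* Take $\delta$ from Lemma 5 for $\kappa:=1/(4LC_0C_1^2)$. Fix an integer $D>r_0$ with $C_0L\theta^{Ds/4}\le\delta2^{-s-1}$ for all integers $s\ge1$. Put $m:=\lfloor r(\varepsilon)/D\rfloor$, so that

$$C^{-1}\log T-C\le m\le C\log T.\tag{10}$$

After reflecting the axes, we may assume $W\supset i+\{0,\dots,R'\}^2$. Apply Lemma 4 with $F_0=W\setminus\{i\}$, and consider one of the resulting cells. The pixels of $W$ at distance $R'$ from $i$ have influence at most $\varepsilon/C_1^2$, so they are free by (8). In particular, $r(\varepsilon)<R'$.

For $a=1,\dots,m$, the segment $i+(s,aD)$, $0\le s\le R'$, starts outside $F$ and ends in $F$. Let $k_a$ be its first free pixel. By (7), (8) and Lemma 2(b),

$$\varepsilon/(C_0C_1^2)\le I_{k_a}\le\varepsilon\tag{11}$$

on the whole hull. Also $|k_a-k_{a'}|\ge D|a-a'|$. Subdivide the cell by fixing every pixel except $k_1,\dots,k_m$. Doing this in every cell writes $\nu$ as an average of conditional laws $\nu_{\mathcal C}$.

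*Step 2: the estimate on one cell.* By H2, the values $X_a=f[k_a]$ are conditionally independent and satisfy the condition of Lemma 5. Write $\hat u[i]=U(X_1,\dots,X_m)$. For $T\le|\xi|\le4T$ define

$$g_a:=\xi\,\big[U(X_1,\dots,X_a,0,\dots,0)-U(X_1,\dots,X_{a-1},0,\dots,0)\big].$$

By (11), changing $X_a$ changes $g_a$ by an amount with absolute value in $[\kappa,1]$. Integrating (5) gives

$$\operatorname{osc}_{a'}g_a\le|\xi|L^2C_0\varepsilon\,\theta^{D(a-a')/4}\le\delta2^{a'-a-1}\qquad(a'<a).$$

By Lemma 5, the Fourier transform of $\nu_{\mathcal C}$ has modulus at most $(1-\delta)^m$ for $T\le|\xi|\le4T$. This set contains the spectrum of $\chi_{2T}-\chi_T$. Therefore $Q_{\mathcal C}:=(\chi_{2T}-\chi_T)*\nu_{\mathcal C}$ satisfies

$$|Q_{\mathcal C}(t)|\le CT(1-\delta)^m.$$

By (11), the support of $\nu_{\mathcal C}$ has diameter at most $mL\varepsilon\le m/T$. Thus, for every $t'$ in this support,

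$$|Q_{\mathcal C}(t)|\le CT(1+m)^4(1+T|t-t'|)^{-4}.$$

Taking the geometric mean of the two bounds and using (10), we find $\sigma\in(0,1)$ such that

$$|Q_{\mathcal C}(t)|\le CT^{1-\sigma}(1+T|t-t'|)^{-2}.$$

*Step 3: iteration over the scales.* Integrate in $t'$ against $\nu_{\mathcal C}$ and average over the cells. Applying (9) to intervals of length $1/T$ yields

$$|p_{2T}(t)-p_T(t)|\le CT^{-\sigma}\int\frac{T\,d\nu(t')}{(1+T|t-t'|)^2}\le CT^{-\sigma}\|p_T\|_\infty .$$

Hence $\|p_{2T}\|_\infty\le(1+CT^{-\sigma})\|p_T\|_\infty$. The product of these factors converges, and $\|p_{C_0}\|_\infty\le C_0\|\chi\|_\infty$. Both assertions follow. □

**Theorem 1** *Assume* H1 *and* H2. *Let $W\subset\mathbb I$ be a square of $R\times R$ pixels and let $i\in W$. Then, for every interval $\Delta$,*

$$P\big(\hat u[i]\in\Delta\ \big|\ f[i],\ (f[k])_{k\notin W}\big)\le C\big(|\Delta|+\theta^{R/2}\big).\tag{12}$$

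*Proof* If no $T$ is admissible, then $\theta^{R/2}\ge1/C$ and there is nothing to prove. Otherwise the largest admissible $T$ satisfies $1/T\le C\theta^{R/2}$, and we combine (9) with Lemma 6. □

We add two comments.

- The linear dependence on $|\Delta|$ is optimal, since $\hat u[i]\in[0,L-1]$. Some additive term is necessary, since the conditional law is discrete.
- H2 was used only for pixels in $W$. The rest of the image may be arbitrary, and $i$ may be a boundary pixel.

**Corollary 1** *For $N\times N$ images satisfying* H2, *under* H1, *and for all $t\ge0$ and $i\ne j$,*

$$P(\mu\le t)\le Cn\big(t+\theta^{N/2}\big),\tag{13}$$

$$P\big(|\hat u[i]-\hat u[j]|\le t\big)\le C\big(t+\theta^{|i-j|/4}\big).\tag{14}$$

*Proof* For (13), take $W=\mathbb I$ in (12) and sum over $i$. For (14), take a square $W\ni i$ with $R=\lceil|i-j|/2\rceil$. It is disjoint from $B_{R-1}(j)$. By Lemma 1, the pixels outside $W$ determine $\hat u[j]$ up to $L\theta^{R-1}$. Now apply (12). □

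Thus, under H2, the quantity $\mu$ monitored in [2] is at least of order $1/n$ in probability.

## 5 The Limit Histogram

Partition $\mathbb R$ into bins of width $\tau$. The *normalized histogram* of $n$ numbers equals, on each bin, the number of entries in that bin divided by $n\tau$.

**Theorem 2** *Assume* H1, *and let $f$ be an $N\times N$ iid image with a fixed gray value distribution. There is a Hölder continuous probability density $p$, supported in $[-b,b]$, with the following property. If $N\to\infty$, $\tau\to0$ and $N\tau/\log N\to\infty$, then the normalized histogram of $\hat u-f$ converges to $p$ in the supremum norm, in probability.*

*Proof* First take $\mathbb I=\mathbb Z^2$ and $i=0$. Every $T\in\{C_0,2C_0,\dots\}$ is admissible when $W$ is large enough. Averaging over the pixels outside $W$ shows that the estimates of Lemma 6 hold, for all these $T$, for the law of $\hat u[0]$ given $f[0]$.

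Hence $p_T$ converges uniformly to a density of this law. By Bernstein's inequality, $\|(p_{2T}-p_T)'\|_\infty\le CT^{1-\sigma}$. The values of the density at $t$ and $t'$ therefore differ by at most

$$C\sum_TT^{-\sigma}\min\{1,T|t-t'|\}\le C|t-t'|^\sigma .$$

Shifting by $f[0]$ and averaging gives a Hölder continuous density $p$ of $\hat u[0]-f[0]$.

Now regard the finite image as part of the infinite one. Choose $r=O(\log N)$ with $L\theta^r\le N^{-2}$. Let $V_x$ be the residual at $x$ of the minimizer on $B_r(x)$. By Lemma 1, $V_x$ is within $N^{-2}$ of the residual on $\mathbb Z^2$. Apart from $O(rN)=o(n\tau)$ pixels near the boundary, it is also within $N^{-2}$ of the residual of the finite image.

For a bin $\Delta$, let $\Delta^+$ and $\Delta^-$ be obtained by enlarging and shrinking it by $N^{-2}$ at both ends. Up to $o(n\tau)$, the count in $\Delta$ lies between the counts of the $V_x$ in $\Delta^-$ and in $\Delta^+$. These have expectation $n\tau(p(t)+o(1))$, uniformly in $\Delta$ and $t\in\Delta$. Their variances are at most $Cr^2n\tau$, since $V_x$ and $V_y$ are independent for $|x-y|>2r$.

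Only $O(1/\tau)$ bins can be occupied. By Chebyshev's inequality, the probability that any of these counts deviates from its mean by more than $\varepsilon n\tau$ is at most $Cr^2/(\varepsilon^2n\tau^2)$. This tends to zero for each $\varepsilon>0$. □

It is essential that both sides of the image grow.

**Theorem 3** *Assume* H1, *fix $M$, and suppose that $L^{2M}\theta<1$. Then the values of $\hat u$ and $\hat u-f$, for all digital images with $M$ rows and any number of columns, lie in one compact set of upper box dimension at most*

$$\frac{2M\log L}{\log(1/\theta)}<1 .$$

*In particular, every weak limit of their empirical distributions is singular.*

*Proof* By Lemma 1, each value is determined up to $L\theta^r$ by the restriction of $f$ to $\mathbb I\cap B_r(x)$, viewed from $x$. There are at most $M(r+1)^2L^{M(2r+1)}$ such restrictions. So this many intervals of length $2L\theta^r$ cover the closure of the set of values of $\hat u$, and likewise for $\hat u-f$. Let $r\to\infty$. □

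The following comments explain the scope of the two theorems.

- By (3), the condition of Theorem 3 holds for all sufficiently small $\beta$.
- The last histogram in [2, Fig. 8] uses $\mathcal N8$, $\beta=0.05$ and Θ1, with $\alpha=1.8947$ for $\psi$ and $\alpha=100$ for $\varphi$. Here $\theta<0.054$. With these parameters, binary images with two rows have singular limits, while binary iid square images have a continuous limit density.
- Positivity of $\varphi''$ cannot be dropped. Suppose that $|\varphi'|\le1$, that $b=(\psi')^{-1}(\beta\eta)<1/2$, and that $\varphi'(t)=1$ for $t\ge(1-2b)/\sqrt2$, as for a narrow Huber function. As in the proof of [2, Theorem 2], every inner strict local maximum of $f$ then has residual exactly $-b$. In a large iid image such pixels form a positive fraction.

## 6 Strict Ordering

Estimate (14) separates distant pixels. For nearby pixels $i\ne j$ a different argument is needed, because the influences on $\hat u[i]$ and $\hat u[j]$ may cancel. In Lemmas 7–9 we take $\mathbb I=\mathbb Z^2$, allow constants to depend on $|i-j|$, and put

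$$\rho(k):=\frac{G(j,k)}{G(i,k)} .$$

This ratio is bounded by Lemma 2(b). We first show that a tie forces complete cancellation at infinity.

**Lemma 7** *For an iid image, almost surely on the event $\mathcal T:=\{\hat u[i]=\hat u[j]\}$ we have $\rho(k)\to1$ as $|k|\to\infty$.*

*Proof* Let $\rho^*:=\limsup_{|k|\to\infty}\rho(k)$. Since $i$ and $j$ can be exchanged, it suffices to prove $P(\mathcal T,\ \rho^*>1)=0$.

Apply Lemma 4 with $F_0=\mathbb Z^2\setminus\{i\}$, for each value of $f[i]$. Let $\mathcal C_\varepsilon$ be the cell containing $f$. It determines $f$ on $B_{r(\varepsilon)}(i)$, so $P(\mathcal T\mid\mathcal C_\varepsilon)\to\mathbf 1_{\mathcal T}$ in $L^2$ as $\varepsilon\to0$. It is therefore enough to show that, for each digital image $f$ with $\rho^*>1$,

$$P(\mathcal T\mid\mathcal C_\varepsilon)\le1-q\quad\text{for all sufficiently small }\varepsilon.\tag{15}$$

Fix such an $f$. Let $F$ be the free set of its cell and $A:=\mathbb Z^2\setminus F$. The set $A$ is finite and contains $j$ for small $\varepsilon$. Let $k=k(\varepsilon)$ maximize $\rho$ among the pixels of $F$ adjacent to $A$. Remark 1(ii), applied to $\rho(k)G(i,\cdot)-G(j,\cdot)$, gives $\rho\le\rho(k)$ on $F$. Hence $\rho(k)\ge\rho^*$. Note that $|k|\to\infty$ as $\varepsilon\to0$.

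Put $z:=G(j,\cdot)-\rho^*G(i,\cdot)$, so that $|z(y)|\le CI_y(f)$. For any $t>0$, the function $tG(i,\cdot)-z$ is a nonnegative solution of $Hg=0$ outside a finite set. At $k$ it is at most $tG(i,k)\le Ct\varepsilon$. Since $t$ is arbitrary, Remark 1(iii) gives

$$z(k+x)=o(\varepsilon)\quad\text{for each fixed }x\in\mathbb Z^2.\tag{16}$$

Let $f'$ be any image in the hull of the cell, with operators $H',G'$. Put $z':=G'(j,\cdot)-\rho^*G'(i,\cdot)$, with the same number $\rho^*$. Let $K_s$ belong to $f+s(f'-f)$. From $G'-G=-G(H'-H)G'$ and (6) we get

$$|z'(k)-z(k)|\le C\sum_y|z(y)|\,\bar\omega_y\,\theta^{|y-k|},\qquad\bar\omega_y:=\int_0^1\sum_{l\in F}K_s(y,l)\,ds\le1.\tag{17}$$

We claim that $|z(y)|\bar\omega_y\le C\varepsilon(1+|y-k|)^2$. For $y\in F$ this follows from (7). For $y\in A$ and $l\in F$, (8), Lemma 2(c) and (7) give

$$I_y(f)K_s(y,l)\le C_1^2K_s(i,y)K_s(y,l)\le C_1^2\varepsilon .$$

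By Lemma 2(a) and (b), the left side is also at most $C_0^{|y-k|}\varepsilon\,\theta^{|y-l|}$. Summing the smaller of the two bounds over $l$ proves the claim.

By (16), (17) and dominated convergence, $z'(k)=o(\varepsilon)$ uniformly in $f'$. Since $k$ is adjacent to $A$, (8) gives $G'(i,k)\ge\varepsilon/C$. For small $\varepsilon$ we conclude that

$$G'(j,k)-G'(i,k)=z'(k)+(\rho^*-1)G'(i,k)>0$$

on the whole hull. Thus $\hat u[j]-\hat u[i]$ is strictly increasing in the gray value at $k$. For each choice of the other free pixels, at most one such value produces a tie. This proves (15). □

Let $\mathcal P$ be the set of positive solutions of $Hw=0$ on $\mathbb Z^2$ with $w(0)=1$. By Remark 1(iii), the functions $\log w$ are uniformly Lipschitz. So $\mathcal P$ is convex and compact under pointwise convergence. It contains all limit points of $G(\cdot,k)/G(0,k)$ as $|k|\to\infty$, and is therefore nonempty.

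**Lemma 8** *For an iid image, $\mathcal P$ almost surely has at least three extreme points.*

*Proof* The map $f\mapsto\mathcal P$ has a closed graph and is thus measurable. The number of extreme points is invariant under shifts. If the assertion fails, then by ergodicity this number is almost surely at most two.

Choose an extreme point $w$ uniformly at random. The increments of $\log w$ are stationary. By the ergodic theorem, $\ell_w(x):=\lim_m m^{-1}\log w(mx)$ exists almost surely for each $x\in\mathbb Z^2$. As $\log w$ is Lipschitz, this limit is unchanged by any shift. By stationarity,

$$m^{-1}\big[\log w(mx+my)-\log w(mx)\big]\to\ell_w(y)$$

in probability. So $\ell_w$ is additive and extends to a linear form on $\mathbb R^2$.

The set of the at most two forms so obtained is a shift invariant function of $f$. It is therefore a deterministic set $\{\ell_1,\ell_2\}$. The maximum $S(x):=\max_{w\in\mathcal P}\log w(x)$ is attained at an extreme point, so

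$$m^{-1}E\,S(mx)\to\max\{\ell_1(x),\ell_2(x)\}.\tag{18}$$

Put $\Gamma(x):=E\log G(0,x)$. By stationarity and Fatou's lemma for bounded functions, for $x\neq0$,

$$\limsup_m\big[\Gamma((m-1)x)-\Gamma(mx)\big]=\limsup_mE\log\frac{G(x,mx)}{G(0,mx)}\le E\,S(x).$$

Since $\Gamma(mx)\le C+m|x|\log\theta$, averaging over $m$ gives $E\,S(x)\ge|x|\log(1/\theta)$. By (18),

$$\max\{\ell_1(x),\ell_2(x)\}\ge|x|\log(1/\theta)$$

on $\mathbb Z^2$, and hence on $\mathbb R^2$. But there is a vector $x\ne0$ with $\ell_1(x)=0$ and $\ell_2(x)\le0$, a contradiction. □

The last lemma is deterministic. It uses that the $\mathcal N4$ lattice is 3-connected and, being planar, has no $K_{3,3}$ minor.

**Lemma 9** *For $\mathcal N4$, if $\mathcal P$ has at least three extreme points, then $\rho(k)$ does not tend to one as $|k|\to\infty$.*

*Proof* Suppose that $\rho\to1$, and put $z:=G(j,\cdot)-G(i,\cdot)$. By Remark 1(i), $G(\cdot,k)$ has its strict maximum at $k$. Hence $z(j)>0>z(i)$.

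*Step 1: for $t>0$, the sets $\{\rho>t\}$ and $\{\rho<t\}$ are connected.* The function $g=G(j,\cdot)-tG(i,\cdot)$ tends to zero at infinity. On each component of $\{g>0\}$ it attains a maximum, where $Hg>0$. This happens only at $j$. Likewise, each component of $\{g<0\}$ contains $i$.

*Step 2: $z$ cannot vanish at a pixel $x$ and at all its neighbors.* The support of $z$ has at least three points. Indeed, $i$ has a neighbor that is neither equal nor adjacent to $j$, and $Hz=0$ there. By 3-connectivity there are three paths from $x$ to the support that share only $x$. Stop each at its first point in the support.

If $z$ vanished at $x$ and its neighbors, each path would have a nonempty interior. At its last interior pixel we have $z=Hz=0$, and some neighbor is nonzero. That pixel therefore has both a positive and a negative neighbor. The three interiors together with $\{x\}$, $\{z>0\}$ and $\{z<0\}$ form a $K_{3,3}$ minor, which is impossible.

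*Step 3: last exits.* For $w\in\mathcal P$, consider the Markov chain with transition probabilities $\Pi(x,y)w(y)/w(x)$; see [15] for this classical construction. These probabilities are bounded below for $y\sim x$. Started at $i$, the chain visits $x$ on average $G(i,x)H_{xx}w(x)/w(i)$ times, so it is transient.

Let $A\supset\{i,j\}$ be finite, and let $Y$ be the position just after the last visit to $A$. If $e(y)$ is the probability of never visiting $A$ from $y$, then

$$P_i(Y=y)=\frac{w(y)e(y)}{w(i)}\sum_{x\in A}c_{xy}G(i,x).$$

The same formula holds with $j$ in place of $i$, and both distributions sum to one. Consequently,

$$\frac{w(j)}{w(i)}-1=E_i\,\zeta(Y),\qquad\zeta(y):=\frac{\sum_{x\in A}c_{xy}z(x)}{\sum_{x\in A}c_{xy}G(i,x)}.\tag{19}$$

Here $\zeta(y)$ is an average of $\rho-1$ over the neighbors of $y$ in $A$. Taking growing squares for $A$ shows that $w(j)=w(i)$.

For small $s>0$, the sets $A_s^+:=\{\rho>1+s\}$ and $A_s^-:=\{\rho<1-s\}$ are finite and connected, and contain $j$ and $i$, respectively. Take $A=A_s:=A_s^+\cup A_s^-$. For $y\notin A_s$, the equation $Hz(y)=0$ gives

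$$\Big|\sum_{x\in A_s}c_{xy}z(x)\Big|=\Big|H_{yy}z(y)-\sum_{x\notin A_s}c_{xy}z(x)\Big|\le Cs\,G(i,y).$$

Hence $|\zeta|\le C_2s$, with $C_2$ independent of $s$. Moreover, $\zeta(Y)>s$ unless $Y$ is adjacent to $A_s^-$, and $\zeta(Y)<-s$ unless $Y$ is adjacent to $A_s^+$. Since $E_i\zeta(Y)=0$ by (19),

$$P_i(Y\text{ is adjacent to }A_s^\pm)\ge\frac1{C_2+1}\quad\text{for each sign}.\tag{20}$$

*Step 4: the contradiction.* Let $w_1,w_2,w_3$ be distinct extreme points. By extremality, any solution between $0$ and $w_a$ is a multiple of $w_a$. Thus the $w_a$-chain has only constant bounded harmonic functions, and its time-shift invariant events are trivial.

For $a'\ne a$, the ratio $w_{a'}/w_a$ along this chain is a nonnegative martingale. Its limit is therefore a constant $t$, independent of the starting point. Fatou's lemma gives $w_{a'}\ge tw_a$, so $t=0$ by extremality of $w_{a'}$. Hence the chain eventually stays in

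$$\Omega_a:=\{x:w_a(x)>w_{a'}(x)\text{ for both }a'\ne a\}.$$

These three sets are disjoint. By transience and triviality of invariant events, the chain eventually stays in one deterministic infinite component $\Omega_{a,s}$ of $\Omega_a\setminus A_s$.

By Step 2, the chain visits $\{z\ne0\}=\bigcup_sA_s$ infinitely often. Its last visit to $A_s$ therefore occurs at a time tending to infinity as $s\to0$. It follows that $P_i(Y\in\Omega_{a,s})\to1$. By (20), for small $s$ each $\Omega_{a,s}$ contains a path from a neighbor of $A_s^+$ to a neighbor of $A_s^-$.

Choose a square $B$ containing $A_s$ and these three paths. The component of $\Omega_{a,s}\cap B$ containing the $a$th path is adjacent to $\mathbb Z^2\setminus B$, because $\Omega_{a,s}$ is infinite. These three components together with $A_s^+$, $A_s^-$ and $\mathbb Z^2\setminus B$ form a $K_{3,3}$ minor. This is a contradiction. □

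For an $N\times N$ image, let $Z_N(t)$ be the fraction of pixels $i$ such that $|\hat u[i]-\hat u[j]|\le t$ for some $j\ne i$.

**Theorem 4** *Assume* H1, *use the neighborhood $\mathcal N4$, and let $f$ be an iid image with a fixed gray value distribution.*

(i) *On $\mathbb Z^2$, the values $\hat u[x]$ are almost surely pairwise distinct.*

(ii) *As $N\to\infty$, $Z_N(t_N)\to0$ in probability if $nt_N\to0$, and $Z_N(t_N)\to1$ if $nt_N\to\infty$.*

*Proof* By Lemmas 7–9, each pair is tied with probability zero. There are countably many pairs, which proves (i).

Let $nt_N\to0$ and fix $r$. By (14), the probability that a given pixel $i$ has a partner $j$ with $|i-j|>r$ is at most

$$Cnt_N+C\sum_{|x|>r}\theta^{|x|/4}.$$

Suppose that $i$ has distance at least $\sqrt N$ from the boundary. By Lemma 1 and stationarity, the probability of a partner with $|i-j|\le r$ is at most

$$\sum_{0<|x|\le r}P\big(|\hat u^\infty[0]-\hat u^\infty[x]|\le t_N+2L\theta^{\sqrt N-r}\big),$$

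where $\hat u^\infty$ is the solution on $\mathbb Z^2$. This tends to zero by (i). The remaining pixels form a vanishing fraction. Letting first $N$ and then $r$ tend to infinity gives $E\,Z_N(t_N)\to0$.

Finally, at most $L/t+1$ numbers in $[0,L-1]$ can have mutual distances greater than $t$. So $1-Z_N(t)\le L/(nt)+1/n$. □

In the setting of Theorem 4, storing $\hat u$ with $\log_2n+m_N$ binary digits, for any sequence $m_N\to\infty$, gives all but a vanishing fraction of the pixels a value of their own. No method can achieve this with fewer than $\log_2n-o(1)$ bits per pixel.

## 7 Conclusions and Open Questions

Under H1, the residual of a large iid square image has a Hölder continuous limit histogram, even if the image is binary and $\beta$ is very small. For $\mathcal N4$, the minimizer also orders almost all pixels at an essentially optimal precision. These conclusions require no tuning of the parameters. Our constants do depend on the parameters, and the proofs do not give useful numerical values for them.

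Theorem 4 gives no rate for nearby pixels. In particular, we have not shown that a large finite image has no ties at all with high probability.

For $\mathcal N8$, Lemmas 7 and 8 remain valid, but Lemma 9 uses planarity. Whether Theorem 4 holds for $\mathcal N8$ is open.

We do not know whether the density in Theorem 2 is differentiable, or how its maximum behaves as the smoothing parameter of $\varphi$ tends to zero.
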